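# Score-Based Causal Structure Learning without a Super-Structure: Polynomial Time from Ancestral Priors with Error Rate 1/poly(k log N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based causal structure learning (CSL) is NP-hard. It becomes easy when the ancestors of every variable are known, but priors from experts or language models contain errors. We show that the benefit survives these errors, with no bound on the number of candidate parents, the number of children or the depth. Let a decomposable score be given by $N$ listed parent sets, each of size at most $k$. Let the priors be the ancestor table of a DAG $G_0$ in which every node has its best parent set among its non-descendants, with ties broken by list order. Suppose that each entry is wrong independently with probability at most $(k\log N)^{-c_0}$, where $c_0$ is an absolute constant. We give a randomized polynomial-time algorithm that, with high probability, returns a DAG scoring at least as well as $G_0$. If $G_0$ is optimal, the problem is therefore solved exactly. The algorithm counts the quasi-circles that a candidate edge leaves open, confines the remaining errors to small clusters, and repairs them by local search. The constant $c_0$ is large, and a constant error rate remains open.

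## 1 Introduction

Score-based causal structure learning (CSL) searches for the directed acyclic graph (DAG) that best fits the data. The search is NP-hard even with two parents per node [2]. Prior knowledge can remove this difficulty. If the ancestors of every variable are known, each variable simply takes its best parent set among them.

Real priors contain errors. Chen, Ban, Wang, Lyu and Chen [1] classified these errors and argued that the harmful ones reverse the causal order. They connected such errors with *quasi-circles*, pairs of directed paths that share only their ends, and proposed to revise priors that lie in a quasi-circle on three nodes. Their analysis treats one error at a time and assumes sufficient data. The proportion of errors that can be tolerated is measured only in experiments.

This paper asks whether many errors can be present while the priors still make the search tractable. We answer this for priors on ancestral relations. Suppose that the score lists $N$ parent sets of size at most $k$. Suppose also that the priors describe a DAG in which each node has its best parent set among its non-descendants, and that they err independently at rate at most $(k\log N)^{-c_0}$. Then a DAG scoring at least as well can be found in polynomial time (Theorem 1).

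Any variable may be a candidate parent of any other, and faithfulness is not assumed. For fixed $k$ and $n$ variables, the priors may contain $n^2/\mathrm{polylog}(n)$ errors. In a sparse and shallow network, almost every relation that they assert is then false. The theorem also covers BIC on arbitrary discrete data, where $k$ is automatically logarithmic in the sample size. The result is asymptotic, and we make no claim of practical efficiency.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 analyzes the prior errors, and Section 5 presents the search. Section 6 gives consequences and limits, and Section 7 concludes.

## 2 Motivation

### 2.1 Exact Score-Based Learning

Dynamic programming finds an optimal DAG in time about $2^n$ [3]. A standard route to faster algorithms restricts the *super-structure*, the graph that joins each node to its candidate parents [4], [5]. Bounded treewidth of this graph gives polynomial time, whereas maximum degree four is already NP-hard [4]. We place no restriction on the super-structure.

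### 2.2 Learning with Imperfect Priors

Priors have been used as hard ancestral constraints [6] and as soft constraints from experts of unknown accuracy [7]. Later work gives guarantees for imperfect advice when it schedules independence tests [8], selects interventions [9] or defines a Bayesian prior [10]. These guarantees do not concern the time needed to optimize a score.

The closest result is that of Bampis et al. [11], which builds on the noisy sorting of Braverman and Mossel [12]. They solve a class of NP-hard ordering problems exactly in polynomial time, at any constant error rate below $1/2$. Their predictions must compare every pair according to one optimal *total* order. Causal knowledge gives only a partial order, which may leave almost all pairs unrelated. Our theorem uses this weaker information and needs a smaller error rate. Other work with noisy predictions improves approximation ratios [13] or exponential running times [14].

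### 2.3 Challenges and New Ideas

There are three difficulties.

First, a node may prefer polynomially many parent sets to its true one. Each of them contains a descendant, but noise makes many of them look admissible. We reduce the choice to $\mathrm{poly}(k\log N)$ entries of the table by a weighted count of open quasi-circles. Auditing an edge through such triples comes from [1]. To reuse the same priors in successive rounds, we apply randomized response [15], in the spirit of adaptive data analysis [16].

Second, acyclicity couples distant choices. We remove the parent sets that bring in many new ancestors, and show that the remaining ones interact through few nodes. Clusters with many errors are then small, by a counting argument of the kind used for low-density codes [17].

Third, the DAG described by the priors need not be optimal, so the search may move far from it. We require every move to gain score in proportion to its size. Large departures then pay for themselves.

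## 3 Preliminary

### 3.1 Background

Let $V$ be a set of $n$ nodes. Each node $v$ has a list $\mathcal L_v$ of distinct subsets of $V\setminus\{v\}$, including $\emptyset$. Every listed set $P$ has size at most $k$ and an integer score $s_v(P)$. Scores of finite precision are scaled to integers. Each list is sorted from best to worst, with ties in a fixed order.

Put $N=\sum_v|\mathcal L_v|\ge n$. We assume $N\ge16$ and $1\le k\le n$, and take logarithms to base two. A DAG $G$ whose parent sets are listed has score
$$S(G)=\sum_v s_v\big(Pa^G(v)\big).$$

Fix such a DAG $G_0$, unknown to the algorithm, and write $P_v^*=Pa^{G_0}(v)$. Ancestors and descendants are proper and refer to $G_0$. Let $An(v)$ be the set of ancestors of $v$, and let $An[P]$ consist of $P$ and all ancestors of its members.

**Definition (Local optimality).** A set in $\mathcal L_v$ is *blocked* if it contains a descendant of $v$. The DAG $G_0$ is *locally optimal* if $P_v^*$ is the first unblocked set of $\mathcal L_v$ for every $v$.

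If no list contains a tie, every optimal DAG is locally optimal. With ties, this holds for any optimal DAG that minimizes the sum of list positions. For the true causal DAG, the condition says that selecting parents among non-descendants succeeds. It does not require that DAG to have the best score.

### 3.2 Priors and Their Errors

Let $A(u,v)=1$ if $u\in An(v)$, and $A(u,v)=0$ otherwise. The priors form a $0/1$ table $T$ on ordered pairs of distinct nodes. An entry is *wrong* if it differs from $A$. The table has *error rate at most $p$* if, for the fixed lists and $G_0$, its entries are wrong independently, each with probability at most $p$.

In the classification of [1], the errors may be reversed direct, reversed indirect or irrelevant priors. Omissions are also allowed. Indirect priors are correct statements here.

**Theorem 1 (Erroneous ancestral priors make the search polynomial).** There are an absolute constant $c_0$ and a randomized algorithm with the following properties. The algorithm receives the lists and $T$. Its running time is polynomial in $N$ and the bit length of the scores, with an exponent independent of $k$. Suppose that $G_0$ is locally optimal and that $T$ has error rate at most $p\le(k\log N)^{-c_0}$. Then:

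1. With probability at least $1-1/N$, the output is a DAG $H$ with $S(H)\ge S(G_0)$.
2. If $G_0$ is also optimal, the expected number of nodes whose parent sets differ in $H$ and $G_0$ is at most $\sqrt p\,n+1$.

### 3.3 Terminology

We use the parameters
$$J=\lceil\log N\rceil,\quad t=2^{11}kJ^5,\quad m=ktJ,\quad M=8Jm,\quad b=\Big\lceil\frac{4\log N}{\log M}\Big\rceil .$$
They satisfy $b\le J$, $M\le(k\log N)^{16}$ and $N^4\le M^b\le MN^4$. In particular, $M^{O(b)}=N^{O(1)}$. We take $c_0=1648$, so that $p\le M^{-103}$, and put $q=9p\le M^{-102}$.

A *probe* is a deterministic procedure that asks questions $(u,v)$, meaning "is $u$ an ancestor of $v$?". It remembers all answers, including those given to its subroutines, and never repeats a question.

In the *truthful run* of a probe, the answers come from $A$. In a *run with $c$ corrections*, they agree with $T$ on all but exactly $c$ questions. The corrections of the truthful run are thus the wrong entries that it meets.

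A run is determined by the positions of its corrections. A probe that asks at most $R$ questions therefore has at most $(R+1)^b$ runs with at most $b$ corrections. These runs can be enumerated from $T$.

## 4 Method

This section constructs a menu of parent sets for each node, and shows that errors in choosing from the menus form small clusters.

### 4.1 Blurred Copies of the Priors

The algorithm first draws $J$ blurred copies of $T$:
$$Z_j(u,v)=\tfrac12\Big(1+J\,\xi_j(u,v)\,\big(2T(u,v)-1\big)\Big),\qquad j=1,\dots,J.$$
Here the $\xi_j(u,v)$ are independent signs with mean $1/J$. Thus $\mathbb E[Z_j\mid T]=T$, and all entries of $Z_j$ and $1-Z_j$ have absolute value at most $J$. Probes may use the copies freely.

**Lemma 1 (Blurring keeps the errors unpredictable).** Condition on the first $j$ copies, for any $0\le j\le J$. Then the entries of $T$ are wrong independently, each with probability at most $q$. Consequently, a procedure that adaptively inspects at most $R$ distinct entries meets at least $y$ wrong ones with probability at most $\binom Ry q^y$.

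**Proof of Lemma 1.** Different entries, together with their copies, are independent. For one entry, the likelihoods of the observed copies under its two possible values differ by a factor of at most $((J+1)/(J-1))^J\le9$. Bayes' rule gives the bound $9p$. Any fixed $y$ inspections are then all wrong with probability at most $q^y$, and a union bound finishes the proof. ∎

### 4.2 Open Quasi-circles Locate the Parent Set

If $u\to v$ is a true edge and $x$ is a descendant of $v$, the relations $(u,v)$, $(v,x)$ and $(u,x)$ form a quasi-circle in $A$. A descendant $x$ with $A(u,x)=0$ leaves it *open* and refutes the edge. One such witness is unreliable in $T$, so we use a weighted count.

**Algorithm 1: the probe Parents$(v)$.** Start with $\mathcal S=\mathcal L_v$. For $j=1,\dots,J$, as long as $\ell=|\mathcal S|>1$, do the following.

1. Let $w(x)$ be the fraction of sets in $\mathcal S$ that contain $x$. Call $x$ *heavy* if $w(x)>1/t$, and *light* if $0<w(x)\le1/t$.
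2. For every heavy $x$, ask $(v,x)$. Mark $x$ if the answer is $1$.
3. Mark every light $u$ for which
$$\hat\phi(u)=\sum_{x\text{ light},\,x\ne u}w(x)\,Z_j(v,x)\big(1-Z_j(u,x)\big)>\tfrac18 .$$
4. Delete the sets that contain a marked node. Keep the first $\lceil\ell/2\rceil$ remaining sets, or all of them if there are fewer.

Return the set that is left, or $\emptyset$ if none is left.

Since $\sum_xw(x)\le k$, a round has at most $kt$ heavy nodes. Every run therefore asks at most $m$ questions, all of the form $(v,\cdot)$.

**Lemma 2 (Few questions determine a parent set).** With probability at least $1-N^{-2}$, the copies are such that the truthful run of Parents$(v)$ returns $P_v^*$ for every $v$.

**Proof of Lemma 2.** Consider round $j$ of a truthful run. Its weights depend only on the first $j-1$ copies, and we condition on these. Let $\phi_A(u)$ and $\phi_T(u)$ be the sum in step 3 with $Z_j$ replaced by $A$ and by $T$. The light weights satisfy $\sum w(x)^2\le k/t$.

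The difference $|\phi_T(u)-\phi_A(u)|$ is at most the weight of those light $x\neq u$ for which $(v,x)$ or $(u,x)$ is wrong. By Lemma 1, this weight is a sum of independent terms with total mean at most $2qk\le1/32$. By Hoeffding's inequality, it exceeds $1/16$ with probability at most $\exp(-t/(512k))$.

Given $T$ as well, the terms of $\hat\phi(u)$ are independent and have total mean $\phi_T(u)$. Their absolute values are at most $w(x)J^2$. Hence $|\hat\phi(u)-\phi_T(u)|>1/16$ has probability at most $2\exp(-t/(512kJ^4))$.

Both exponentials are at most $N^{-5}$. So, except with probability $3n^2JN^{-5}\le N^{-2}$, all rounds of all truthful runs satisfy
$$|\hat\phi(u)-\phi_A(u)|\le\tfrac18\qquad\text{for every light }u. \tag{1}$$

Assume (1), and suppose that $P_v^*\in\mathcal S$ at the start of a round. A heavy member of $P_v^*$ is not a descendant of $v$. A light member $u$ has $\phi_A(u)=0$ by transitivity. So no member is marked.

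Let $D$ be the set of unmarked descendants of $v$ with positive weight. Every $u\in D$ is light and has $\phi_A(u)\le1/4$. If $D\neq\emptyset$, choose $u\in D$ with no descendant in $D$. Then $\phi_A(u)\ge w(D)-w(u)$, so
$$w(D)\le\tfrac14+\tfrac1t<\tfrac12 .$$
Fewer than $\ell/2$ blocked sets therefore survive the deletion. By local optimality, all sets before $P_v^*$ are blocked, so $P_v^*$ is kept. After $J$ halvings, only $P_v^*$ is left. ∎

From now on we fix copies for which Lemma 2 holds. Probabilities are conditional on these copies.

### 4.3 Removing Far-Reaching Parent Sets

**Definition (Gap).** The *gap* of $P\in\mathcal L_v$ is $\mathrm{Gap}(v,P)=An[P]\setminus An(v)$.

The gap consists of the new ancestors that $P$ would give to $v$. It may contain $v$ itself, and it is empty for $P=P_v^*$.

**Algorithm 2: the probe Explore$(v,P)$.** Put the nodes of $P$ in a queue. Examine each queued node $x$ once, in a fixed order.

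1. Ask $(x,v)$, taking the answer to be $0$ if $x=v$. Ask $(x,u)$ for all $u\in P\setminus\{x\}$.
2. Accept $x$ if the first answer is $0$, and either $x\in P$ or one of the other answers is $1$.
3. If $2b$ nodes have been accepted, stop and report *overflow*. Otherwise, if $x$ was accepted, call Parents$(x)$ and queue the nodes that it returns.

When the queue is empty, return the accepted nodes in order.

Every run asks at most $2bm+2bk(k+1)\le4bm$ questions. If $x$ is in the gap, so is every node on a directed path from $x$ to $P$. The truthful run therefore returns the gap if it has fewer than $2b$ nodes, and overflows otherwise.

**Definition (Cost and menu).** The *cost* $c_v(P)$ is the least number of corrections in a run of Parents$(v)$ that returns $P$. It is infinite if there is no such run. If the cost of $\emptyset$ exceeds $1$, we lower it to $1$. The *menu* of $v$ consists of the sets $P$ such that $c_v(P)\le b$ and no run of Explore$(v,P)$ with at most $b$ corrections overflows.

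The menus and their costs can be computed in time $N^{O(1)}$. Every menu contains $\emptyset$. At each node, exactly one listed set has cost zero.

**Lemma 3 (Menus keep the truth and have small gaps).** With probability at least $1-3N^{-3}$, every $P_v^*$ is in its menu, and every menu set has a gap of fewer than $2b$ nodes.

**Proof of Lemma 3.** There are at most $2N$ truthful runs of the probes Parents$(v)$ and Explore$(v,P)$. By Lemma 1, each meets at least $b$ wrong entries with probability at most $(Mq)^b\le N^{-4}$. Suppose that none does. Then $c_v(P_v^*)\le b$, and every set with a gap of at least $2b$ nodes is excluded by its truthful run.

Now suppose that a run of Explore$(v,P_v^*)$ with at most $b$ corrections overflows. The gap is empty, so each accepted node $x$ received an answer to a question $(x,\cdot)$ that differs from $A$. This gives $2b$ distinct false answers. At most $b$ of them are corrections, so the run meets at least $b$ wrong entries.

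For fixed positions of the corrections, the run is an adaptive inspection of $T$. By Lemma 1 and a union bound, such a run exists with probability at most $(M+1)^b(Mq)^b\le N^{-4}$ for each $v$. ∎

### 4.4 Clusters with Many Errors Are Small

A *deviation* is a pair $(v,P)$, where $P\ne P_v^*$ is in the menu of $v$. For a set $C$ of deviations, let $V(C)$ be the set of their nodes. Let $G_0+C$ be $G_0$ with the additional edges $u\to v$ for $(v,P)\in C$ and $u\in P$. Define
$$\mathrm{vol}(C)=\sum_{(v,P)\in C}\big(1+c_v(P)\big),\qquad \mathrm{err}(C)=\sum_{v\in V(C)}c_v(P_v^*).$$

A nonempty set $C$ is *linked* if $V(C)$ lies in one strong component of $G_0+C$. Any set $\mathcal D$ of deviations splits into *clusters*, according to the strong component of $G_0+\mathcal D$ that contains their node. Every cluster is linked, because an edge inside a component has its head in that component.

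**Lemma 4 (Gaps cover a linked set).** Let $C$ be linked, with strong component $U$. Let $r\in U$ have no ancestor in $U$. Then $C$ can be ordered so that the node of each deviation is $r$ or lies in the gap of an earlier deviation. Moreover, $U$ is covered by $r$ and the gaps of $C$.

**Proof of Lemma 4.** Start with $R=\{r\}$. While some unused $(v,P)\in C$ has $v\in R$, use it and add its gap to $R$. Put $Q=R\cup An(r)$.

The set $Q$ is always closed under taking ancestors. Indeed, when $(v,P)$ is used we already have $An(v)\subseteq Q$, so the step replaces $Q$ by $Q\cup An[P]$. In particular, $Q$ contains every used $P$.

Suppose that $U\not\subseteq Q$ at the end. By strong connectivity, some edge $u\to v$ inside $U$ has $u\notin Q$ and $v\in Q$. Since $v\notin An(r)$, we have $v\in R$, so all deviations at $v$ were used. Whether the edge comes from $G_0$ or from a deviation, it follows that $u\in Q$. This is a contradiction. Hence $U\subseteq R$, and all of $C$ was used. ∎

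Let $E(C)$ be the set of wrong entries met by the truthful runs of Parents$(v)$ and Explore$(v,P)$, over all $(v,P)\in C$. Since Parents$(v)$ asks only about row $v$, we have $\mathrm{err}(C)\le|E(C)|$.

**Lemma 5 (Large linked sets contain few errors).** The probability that the conclusion of Lemma 3 holds but some linked set $C$ violates
$$|E(C)|\le\max\{b,\ \mathrm{vol}(C)/58\} \tag{2}$$
is at most $N^{-3}$.

**Proof of Lemma 5.** We describe a linked set of volume $z$ using Lemma 4. Arrange its deviations in an ordered tree with an auxiliary root. The deviations at $r$ are children of the root. Every other deviation is a child of an earlier one whose gap contains its node. Record the following data:

- the node $r$, in at most $n$ ways;
- the sequence of numbers $1+c_v(P)$, which sum to $z$, in at most $2^z$ ways;
- the shape of the tree, in at most $4^z$ ways;
- for each deviation not at $r$, the position of its node in the gap of its parent in the tree, in at most $2b\le M$ ways;
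- for each deviation of cost $c$, the positions of $c$ corrections in a run of Parents that returns its set, in at most $M^c$ ways. This count allows an extra symbol for $\emptyset$ when $c=1$.

There are at most $n(8M)^z$ descriptions, and the collection of descriptions does not depend on $T$.

Fix one and decode it from the root downward, stopping if it is invalid. For each deviation, execute the prescribed run of Parents, and then the truthful runs of Parents and Explore. This adaptively inspects at most $z(2m+4bm)\le zM$ entries of $T$. If the description is that of $C$, these entries include $E(C)$.

Put $y=\max\{b,\lceil z/58\rceil\}$. By Lemma 1, the decoding meets at least $y$ wrong entries with probability at most
$$\binom{zM}{y}q^y\le(58eMq)^y\le M^{-100y}\le M^{-b}M^{-99z/58}.$$
The sum over all descriptions and all $z$ is at most
$$nM^{-b}\sum_{z\ge1}(8M^{-0.7})^z\le N^{-3}.\qquad∎$$

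## 5 Prior Error Correction by Local Search

The analysis in this section is deterministic and assumes the conclusions of Lemmas 2 and 3 and inequality (2). All graphs take their parent sets from the menus. For such a graph $H$, let $\mathrm{Dev}(H)$ be its set of deviations, and put $c(H)=\sum_vc_v(Pa^H(v))$.

We repeatedly use an *exchange property*. Let two DAGs be contained in a common digraph. On each strong component of that digraph, take all parent sets from one of the two DAGs. The result is acyclic, since a cycle would lie in a single component.

### 5.1 Moves

A *plan* consists of a length $a\le58b$, a node $v_1$, and a pair $(i',g)$ for each $i=2,\dots,a$, where $1\le i'<i$ and $1\le g\le2b$. Given the current DAG $H$, a plan defines the following probe.

For $i=1,\dots,a$, call Parents$(v_i)$ and Explore$(v_i,Pa^H(v_i))$. For $i\ge2$, the node $v_i$ is the $g$-th node returned by Explore at step $i'$. Abort if a call overflows or that node does not exist. Finally, form $H'$ from $H$ by giving each $v_i$ the set returned by Parents$(v_i)$.

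Enumerate all plans and all their runs with at most $b$ corrections. Call $H'$ a *proposal* if it is acyclic and uses menu sets. Partition its changed nodes according to the strong components of $H\cup H'$. Each class $X$ defines a *move*, which changes only the nodes of $X$ and gives a graph $H^X$.

By the exchange property, $H^X$ is a DAG. The edges inside the component containing $X$ all belong to $H\cup H^X$, so $X$ lies in one strong component of $H\cup H^X$. There are $nM^{O(b)}=N^{O(1)}$ moves.

A move is *acceptable at price* $\lambda$ if
$$S(H^X)-S(H)\ \ge\ 4\lambda\big(c(H^X)-c(H)\big)+2\lambda\sum_{v\in X}\Big(1+c_v\big(Pa^{H^X}(v)\big)\Big). \tag{3}$$
The first term on the right is a soft constraint in favor of the priors. The second charges for the size of the move.

**Lemma 6 (Small clusters can be repaired).** Let $B$ be a cluster of $\mathrm{Dev}(H)$ with $\mathrm{vol}(B)\le58b$. Giving every $v\in V(B)$ the set $P_v^*$ produces a proposal.

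**Proof of Lemma 6.** The result is acyclic by the exchange property in $G_0+\mathrm{Dev}(H)$. Each node has at most one deviation in $B$, so Lemma 4 supplies a plan whose truthful run makes exactly this change. That run has $|E(B)|$ corrections, and $|E(B)|\le b$ by (2). ∎

### 5.2 The Search

**Algorithm 3: Prior-guided search.**

1. Draw the blurred copies and compute the menus.
2. Form a digraph $F$ by giving each node its set of cost zero. Use $\emptyset$ if that set is not in the menu.
3. In each strong component of $F$, find a smallest node set meeting all cycles, by exhaustive search. Give these nodes the parent set $\emptyset$, and call the resulting DAG $H$. If a component has more than $M$ nodes or needs more than $b$ such nodes, return the empty DAG.
4. Set $\lambda=1+\sum_v(\max_Ps_v(P)-\min_Ps_v(P))$.
5. Run a *phase*: replace $\lambda$ by $\lambda/6$, and make acceptable moves until none exists. If the phase makes more than $29nb$ moves, return $H$ at once.
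6. If $\lambda<1/(9nb)$, return $H$. Otherwise go to step 5.

For a set $C$ of deviations, define the surplus
$$\sigma_H(C)=\sum_{v\in V(C)}\Big(s_v\big(Pa^H(v)\big)-s_v(P_v^*)\Big).$$

**Lemma 7 (Departures from $G_0$ pay for themselves).** Step 3 does not stop the algorithm. After step 4, and after every completed phase, there is a set $\mathcal D\supseteq\mathrm{Dev}(H)$ of deviations whose clusters $C$ all satisfy
$$\sigma_H(C)\ge\lambda\big(\mathrm{vol}(C)-9\,\mathrm{err}(C)\big). \tag{4}$$

**Proof of Lemma 7.** *Initial graph.* If $F$ deviates at $v$, then $c_v(P_v^*)\ge1$, and the deviation has volume at most $2$. So each cluster $C$ of $\mathrm{Dev}(F)$ has $|C|\le\mathrm{err}(C)$ and $\mathrm{vol}(C)\le2\,\mathrm{err}(C)$. Then (2) forces $\mathrm{err}(C)\le b$. By Lemma 4, its component has at most $2b^2+1\le M$ nodes.

Each strong component of $F$ lies in one of $G_0+\mathrm{Dev}(F)$, and its deviating nodes meet all its cycles. Thus step 3 succeeds. In each component, it empties no more nodes than there are deviating ones.

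Let $\mathcal D$ consist of $\mathrm{Dev}(F)$ and the deviations $(v,\emptyset)$ made in step 3. The latter add no edges. Every cluster of $\mathcal D$ therefore has $\mathrm{vol}\le4\,\mathrm{err}$ and $\mathrm{err}\ge1$. The right side of (4) is at most $-5\lambda$, while the left side exceeds $-\lambda$.

*One phase.* Let the phase have price $\lambda$, start at $H_1$ and end at $H_2$. Let $\mathcal D_1$ satisfy (4) for $H_1$ at price $6\lambda$. Let $\mathcal D_2$ consist of $\mathcal D_1$ and all deviations adopted during the phase.

Every graph visited in the phase is contained in $G_0+\mathcal D_2$, and every changed node lies in $V(\mathcal D_2)$. So each move acts within a single cluster of $\mathcal D_2$.

Fix such a cluster $C$, and put $C_1=C\cap\mathcal D_1$. This is a union of clusters of $\mathcal D_1$, so
$$\sigma_{H_1}(C)\ge\lambda\big(6\,\mathrm{vol}(C_1)-54\,\mathrm{err}(C)\big).$$
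Now sum (3) over the moves within $C$. The cost on $V(C)$ starts at no more than $\mathrm{vol}(C_1)+\mathrm{err}(C)$ and stays nonnegative. Every deviation in $C\setminus C_1$ is charged at least once by the last term of (3). Hence
$$\sigma_{H_2}(C)-\sigma_{H_1}(C)\ge-4\lambda\big(\mathrm{vol}(C_1)+\mathrm{err}(C)\big)+2\lambda\big(\mathrm{vol}(C)-\mathrm{vol}(C_1)\big).$$
Adding the two inequalities gives
$$\sigma_{H_2}(C)\ge\lambda\big(2\,\mathrm{vol}(C)-58\,\mathrm{err}(C)\big).$$
If $\mathrm{vol}(C)>58b$, then (2) yields $\sigma_{H_2}(C)\ge\lambda\,\mathrm{vol}(C)$, which implies (4).

Form $\mathcal D$ by keeping these large clusters and replacing every other cluster $C$ by $C\cap\mathrm{Dev}(H_2)$. Connectivity inside a strong component depends only on $G_0$ and the deviations at its own nodes. So the clusters of $\mathcal D$ are the large clusters, together with some clusters $B$ of $\mathrm{Dev}(H_2)$ of volume at most $58b$.

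For such a $B$, let $c_B=\mathrm{vol}(B)-|B|$ be its current cost. Lemma 6 gives a proposal that repairs $B$, and none of its moves is acceptable. Both sides of (3) are sums over the changed nodes. Adding the failed inequalities gives
$$-\sigma_{H_2}(B)<4\lambda\big(\mathrm{err}(B)-c_B\big)+2\lambda\big(|B|+\mathrm{err}(B)\big).$$
Only one set per node has cost zero, so $|B|\le c_B+\mathrm{err}(B)$. Therefore
$$\sigma_{H_2}(B)>\lambda\big(4c_B-2|B|-6\,\mathrm{err}(B)\big)\ge\lambda\big(\mathrm{vol}(B)-9\,\mathrm{err}(B)\big).\qquad∎$$

**Proof of Theorem 1.** The events assumed in this section fail with total probability at most $N^{-2}+4N^{-3}\le1/N$. Steps 1–3 and each search for a move take polynomial time. A phase makes at most $29nb+1$ moves. The number of phases is $O(\log(nb\lambda_0))$, where $\lambda_0$ is the initial price. This gives the running time.

All menu costs are at most $b$. Summing (4) over the clusters gives
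$$S(H)-S(G_0)\ge-9\lambda nb .$$
If the algorithm stops in step 6, this difference exceeds $-1$. It is an integer, so it is nonnegative. If the algorithm stops in step 5 after $j>29nb$ moves, the previous invariant and (3) give
$$S(H)-S(G_0)\ge-54\lambda nb-4\lambda nb+2\lambda j>0 .$$
This proves part 1.

If $G_0$ is optimal, the second case cannot occur. The exchange property also gives $\sigma_H(C)\le0$ for each final cluster, so $\mathrm{vol}(C)\le9\,\mathrm{err}(C)$ by (4). Hence at most $9\sum_vc_v(P_v^*)$ parent sets differ. By Lemma 1, this quantity has expectation at most $9nmq\le\sqrt p\,n$. The failure event contributes at most $n/N\le1$. ∎

## 6 Consequences and Limits

### 6.1 BIC and Weak Experts

**Corollary 1 (BIC needs no assumed degree bound).** Consider BIC, at fixed precision, on any discrete dataset with $n\ge16$ variables and $d\ge2$ samples. Let each variable have at least two states, and list all parent sets that score at least as well as $\emptyset$. Suppose that the priors describe an optimal and locally optimal DAG, with independent errors at rate at most $(\log n\log d)^{-c_1}$, for a suitable absolute constant $c_1$. Then an optimal DAG is found with probability at least $1-1/N$, in time polynomial in the size of the lists.

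**Proof of Corollary 1.** Unlisted sets can be replaced by $\emptyset$ and are never needed. Listed sets have size $O(\log d)$ [18], and we recall why. Let $v$ have $r$ states. Relative to $\emptyset$, a set $P$ gains at most $d\log r\le d(r-1)$ in log-likelihood. It pays an extra penalty of at least $\frac12(r-1)(2^{|P|}-1)\log d$. Thus $k=O(\log d)$ and $\log N=O(\log n\log d)$, and Theorem 1 applies. ∎

**Corollary 2 (Few weak experts suffice).** Suppose that $G_0$ is locally optimal. Let each expert report each entry of $A$ correctly with probability at least $1/2+\gamma$, with all reports independent. Then $O(\gamma^{-2}(\log k+\log\log N))$ experts suffice for the conclusions of Theorem 1.

**Proof of Corollary 2.** By Hoeffding's inequality, the majority of $h$ reports is wrong with probability at most $\exp(-2\gamma^2h)$. ∎

For comparison, at a fixed accuracy below one, majority voting needs order $\log n$ experts to make the whole table correct.

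### 6.2 Limits of the Prior Model

The next result shows that three relaxations of the model fail. Its proof simulates the priors without knowing a solution. An analogue of part 3 for constraint satisfaction appears in [13].

**Proposition 1 (Three relaxations are hard).** Let $k=3$, and let $G_0$ be optimal and locally optimal. In each case below, no polynomial-time algorithm finds an optimal DAG with probability at least $1/2$ on all instances.

1. Assume $\mathrm{NP}\ne\mathrm{RP}$. The table reports edges instead of ancestors, with independent errors at rate at most $N^{-1/8}$.
2. Assume $\mathrm{NP}\ne\mathrm{RP}$. The table reports ancestors, but each *variable* is corrupted independently with probability at most $N^{-1/8}$. Entries involving a corrupted variable are arbitrary.
3. Assume the randomized Exponential Time Hypothesis. The table reports ancestors with independent errors at rate $p_1$, for a suitable constant $p_1<1/2$.

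**Proof of Proposition 1.** Minimum vertex cover is NP-hard on graphs of maximum degree three [19]. Under the hypothesis in part 3, there is an $\varepsilon>0$ such that it cannot be solved in randomized time $O(2^{\varepsilon h})$ on such graphs with $h$ vertices [20], [21]. Take such a graph without isolated vertices.

Create one node for each edge and $L$ copies of each vertex. A copy scores $1$ if its parents are all its incident edge nodes. An edge node scores $2$ if its only parent is a copy of one of its endpoints. The only other listed set is $\emptyset$, with score $0$. Thus $N=O(hL)$.

In an optimal DAG, every edge node has a parent. Otherwise we could empty a copy of an endpoint and use it, gaining at least $1$. That parent has no parents, by acyclicity. The vertices with a parentless copy therefore form a cover, and optimality makes it a minimum cover.

Fix a minimum cover, and empty one uniformly chosen copy of each of its vertices. Call these copies *active*. Give each edge node its first listed active copy, and give each inactive copy its incident edge nodes. This DAG $G_0$ is optimal. Each active copy has a child, because the cover is minimal. Each inactive copy is a child of its incident edge nodes. Hence $G_0$ is locally optimal.

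Let $\mathbf P$ be the resulting law of the table. We construct a law $\mathbf Q$ that can be sampled without the cover, and bound $\rho=\mathbb E_{\mathbf Q}[(d\mathbf P/d\mathbf Q)^2]$. By the Cauchy–Schwarz inequality, an algorithm that finds an optimum with probability $1/2$ under $\mathbf P$ does so with probability at least $1/(4\rho)$ under $\mathbf Q$.

For parts 1 and 2, take $p=h^{-2}$ and $L=h^{13}$, so that $p\le N^{-1/8}$ for large $h$. We assign a *pattern* to each copy.

- In part 1, flip every entry with probability $p$. The pattern consists of the at most six entries between the copy and its incident edge nodes. The law of the other entries does not depend on the cover.
- In part 2, the pattern is the set of children of the copy. Corrupt each copy with probability $p$, giving it a uniformly random subset of its incident edge nodes as its pattern. Display the ancestor table of the DAG in which copies with nonempty patterns are sources with those children, and the other copies are children of all their incident edge nodes. Every copy is a source or a sink, so only entries involving corrupted copies change.

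Under $\mathbf Q$, draw all patterns independently from the law for an inactive copy. Every pattern has probability at least $p^6$ under this law. Under $\mathbf P$, one uniformly chosen copy among $L$ has a different law, for each vertex of the cover. Thus $\rho\le(1+p^{-6}/L)^h\le e$. A minimum cover would be found with constant probability, giving $\mathrm{NP}=\mathrm{RP}$.

For part 3, take $L=1$. An ancestral pair consists of a copy and an incident edge node, or of copies of adjacent vertices. There are at most $9h$ such ordered pairs. Let $\mathbf Q$ use fair coins there, and the usual noise elsewhere. Then $\rho\le(1+(1-2p_1)^2)^{9h}$. For $p_1$ close enough to $1/2$, running the algorithm $O(\rho)$ times solves vertex cover in time $O(2^{\varepsilon h})$. ∎

### 6.3 Future Work

We have not determined whether a small constant error rate suffices for fixed $k$ when the super-structure is unrestricted. We also do not know whether local optimality can be dropped, or whether the error rate must depend on $k$. The constants were not optimized, and a practical version would need much smaller ones.

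## 7 Conclusions

Ancestral priors keep their computational value in the presence of many errors. Suppose that they describe a locally optimal DAG and err independently at rate at most $(k\log N)^{-c_0}$. Then a DAG of at least the same score can be found in polynomial time with high probability, whatever the super-structure. The reason is that every parent set ranked above the true one contains a descendant. Many such descendants expose one another through open quasi-circles, and the few that remain can be handled by local search.
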